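# The Minimax Cost of Temporal Dependence in Bellman Tournaments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Candidate $Q$-functions for off-policy evaluation (OPE) must often be compared on dependent transitions. The guarantees of van der Laan, Syrgkanis and Kallus for pairwise Bellman validation (PBV) account for dependence by dividing the sample size $n$ by the relaxation time $\tau$ of the data. We determine how much of this loss is necessary. For $K$ candidates and coercivity constant $\kappa$, their squared validation error is $\tau\kappa^{-2}\log(K)/n$. We show that this is tight for unweighted PBV up to a logarithm, but that the minimax rate is $(\kappa^{-2}+\tau\kappa^{-1})\log(K)/n$. A new blockwise tournament attains it. With bounded occupancy weights and horizon $H$, the minimax rate depends on how the transitions were collected. It is $(H^2+H\tau)\log(K)/n$ for general Markov sampling, and $(H^2+\tau)\log(K)/n$ when the transitions form one trajectory. Importance-weighted PBV attains the additive rate without modification. The additive rate persists, up to logarithms, when the occupancy ratio is known only to lie in a finite class.

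## 1 Introduction

### 1.1 Motivation

Van der Laan, Syrgkanis and Kallus (2026), henceforth VSK, select a $Q$-function by testing each candidate's temporal-difference (TD) residual against its differences from the other candidates. Their validation error contains two potentially large factors. The first measures conditioning. It is $1/\kappa$ for unweighted PBV and the horizon $H=(1-\gamma)^{-1}$ for importance-weighted PBV (IW-PBV). The second is $\sqrt\tau$, where $1/\tau$ is the spectral gap of the validation chain.

These factors multiply, and long-horizon problems often mix slowly. When $\tau=H$, the bounds call for order $H^3$ transitions with known weights, and $H^4$ when the weights must also be selected. We show that order $H^2$ is necessary and sufficient on a trajectory, and remains so until $\tau$ reaches $H^2$.

### 1.2 Contributions

The table gives the coefficient of $\log(K)/n$ in the squared $Q$-function error.

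| Setting | Bound of VSK | Minimax rate |
|---|---|---|
| Coercivity, no weights | $\tau/\kappa^2$ | $1/\kappa^2+\tau/\kappa$ |
| Known ratio, any Markov design | $H^2\tau$ | $H^2+H\tau$ |
| Known ratio, trajectory | $H^2\tau$ | $H^2+\tau$ |
| Ratio among $M$ candidates, trajectory | $H^3\tau$ | $H^2+\tau$ |

The last three minimax rates also carry a factor $W$, the bound on the ratio. In the first three rows, our upper and lower bounds match up to universal constants. In the last row, the upper bound has $\log(MK\log n)$ in place of $\log K$. The lower bounds apply to all estimators, and a separate example shows that unweighted PBV cannot attain the first rate.

The upper bounds use two new inequalities. One shows that a Markov additive process with nonzero drift makes a large excursion, whatever its variance (Lemma S1). The other is a one-sided empirical form of the adjoint Bellman equation along a trajectory (Theorem 5.2).

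### 1.3 Related work

**Bellman tournaments.** PBV follows BVFT (Xie and Jiang, 2021) and LSTD-Tournament (Liu et al., 2025). We retain VSK's pairwise critics, penalty and score comparison. Taking medians over blocks comes from Lugosi and Mendelson (2020). Using ratio candidates as critics is a device of minimax $Q$-learning (Uehara et al., 2020).

**Learning from dependent data.** In regression, mixing can be moved into a burn-in that depends on norm-equivalence constants of the class (Ziemann and Tu, 2022; Ziemann et al., 2024). There the empirical quadratic form has nonnegative summands. The Bellman form has summands of both signs, and we seek bounds that are uniform over bounded classes.

**Policy evaluation from a trajectory.** Kallus and Uehara (2022) obtain an asymptotic variance for OPE that is free of mixing. Duan and Wainwright (2022) separate martingale and mixing effects for on-policy kernel methods. The closest additive bound is the tabular TD sample complexity $\widetilde O(H^3/(\mu_{\min}\epsilon^2)+t_{\rm mix}/\mu_{\min})$ of Peng (2026), who also treats off-policy data with bounded action ratios. That bound depends on the smallest stationary probability $\mu_{\min}$. Under partial coverage, the tabular control bounds of Yan et al. (2022) multiply the mixing time by powers of $H$. Our results allow general state spaces, partial coverage and an unknown behavior policy.

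## 2 OPE setup

### 2.1 MDP and validation data

Fix an MDP with discount $\gamma\in[1/2,1)$, a target policy $\pi$ and an initial state–action law $d_0$. Write $X=(S,A)$ and $(\pi f)(s)=\int f(s,a)\pi(\mathrm da\mid s)$. Let $Q^\pi$ be the target $Q$-function and $V^\pi=\mathbb E_{d_0}Q^\pi$ the policy value. Candidates and weights are fitted on independent data and treated as fixed.

We observe $(X_t,R_t,S_t')_{t=1}^n$, with empirical average $\mathbb P_n$, and distinguish two sampling models.

- In a *Markov design*, every $X_t$ has law $\nu$. Given the history $\mathcal F_t$ through $X_t$, the triple $(R_t,S_t',X_{t+1})$ is drawn from a fixed kernel at $X_t$, under which $(R_t,S_t')$ has the MDP law.
- A *trajectory* is a Markov design in which $S_{t+1}=S_t'$ and each action is drawn from a stationary Markov behavior policy.

Both are covered by VSK's setup. Write $(P_bf)(x)=\mathbb E[f(X_{t+1})\mid X_t=x]$. The letters $c$ and $C$ denote positive universal constants.

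### 2.2 Bellman and adjoint Bellman equations

For candidates $Q_1,\dots,Q_K$ and $Q_0\equiv0$, set
$$
Df:=f(X)-\gamma(\pi f)(S'),\qquad \varepsilon_i:=DQ_i-R,\qquad h_{ij}:=Q_i-Q_j .
$$
The Bellman residual of $Q_i$ is $\mu_i=\mathbb E[\varepsilon_i\mid X]$. The Bellman equation says that $\varepsilon^\pi:=DQ^\pi-R$ has conditional mean zero.

Let $d$ be the normalized discounted occupancy of $\pi$, and let $w^\pi=\mathrm dd/\mathrm d\nu$. The adjoint Bellman equation is
$$
\mathbb E[w^\pi Df]=H^{-1}\mathbb E_{d_0}f,\qquad f\in L^1(d). \tag{1}
$$
Expanding a square and applying Jensen's inequality gives the pointwise bound
$$
2h\,Dh=(Dh)^2+h^2-\gamma^2(\pi h)(S')^2\ \ge\ (Dh)^2+h^2/H+\gamma D(h^2). \tag{2}
$$
This is a version of the Dirichlet decomposition used for TD learning by Ollivier (2018).

## 3 Motivation and key ideas

### 3.1 Existing validation criteria

For a weight function $\omega$, VSK select
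$$
\arg\min_{i\in[K]}\ \max_{0\le j\le K}\Big\{\big|\mathbb P_n[\omega h_{ij}\varepsilon_i]\big|-\tfrac14\big|\mathbb P_n[\omega h_{ij}Dh_{ij}]\big|\Big\}. \tag{3}
$$
Unweighted PBV takes $\omega=1$, and IW-PBV takes an estimate of $w^\pi$. VSK control both averages by a Bernstein inequality for Markov chains, which multiplies each variance by $\tau$.

### 3.2 Key ideas

The first observation is that the TD noise is a martingale difference, so it needs no mixing. Dependence matters through the empirical quadratic form $\mathbb P_n[\omega hDh]$, which must stay away from zero.

The second observation is that a fluctuation can cancel the drift of this form at time $n$, but cannot easily cancel it at all earlier times too. We therefore replace the total sum by the largest sum over an interval. This statistic misses the drift only when the informative transitions are too rare to be seen.

The third observation concerns trajectories. A large deviation of the chain acts like a reweighting of the states by some $\phi^2$, at a cost per step of order $\mathbb E\{\phi(S)-\phi(S')\}^2$. Applying (1) to $\phi^2f$ shows that the adjoint equation survives this reweighting, up to an error controlled by the same cost. Slow fluctuations can therefore hide a region from the sample, but they do little to the coercivity of the regions that are visited.

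## 4 Validation algorithms

### 4.1 Blockwise PBV

Fix $\delta\in(0,1)$. Let $J$ be the smallest odd integer with $J\ge2\log_2(K/\delta)$, and put $\ell=\lfloor n/(2J)\rfloor$. Block $r\in[J]$ consists of the times $(2r-2)\ell+1,\dots,(2r-1)\ell$. For a function $y$ of a transition, define the seminorm
$$
\|y\|_{(r)}:=\frac1\ell\max_{I}\Big|\sum_{t\in I}y_t\Big|,
$$
where $I$ ranges over the intervals in block $r$. *Blockwise PBV* selects
$$
\arg\min_{i\in[K]}\ \max_{j\in[K]}\ \operatorname*{median}_{r\in[J]}\Big\{\|\omega h_{ij}\varepsilon_i\|_{(r)}-\tfrac14\|\omega h_{ij}Dh_{ij}\|_{(r)}\Big\}.
$$
If $\ell=0$, it returns any candidate. The maximum over $I$ is the range of the partial sums, so the cost is $O(nK^2)$, as for PBV. Neither $\kappa$ nor $\tau$ is an input.

### 4.2 Multi-weight PBV

Given ratio candidates $w_1,\dots,w_M$ with values in $[0,W]$, we use all of them as weights. For $\iota\in\{0,1\}$, let $\psi_\iota(h)=h+\iota\operatorname{sgn}(h)$. Let $\Lambda=\{2^{-r}/(36W):r=0,\dots,\lceil\log_2n\rceil\}$. *Multi-weight PBV* selects
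$$
\arg\min_{i\in[K]}\ \max_{j\in[K],\,a\in[M],\,\iota\in\{0,1\},\,\lambda\in\Lambda}\mathbb P_n[y-y^2],\qquad y:=\lambda w_a\psi_\iota(h_{ij})\varepsilon_i .
$$
It uses neither $\tau$ nor samples from $d_0$.

## 5 Finite-sample guarantees

We impose two conditions throughout.

**(A1)** *Spectral gap.* For some $\tau\ge1$, every centered $f\in L^2(\nu)$ satisfies $\|P_bf\|_{2,\nu}\le(1-1/\tau)\|f\|_{2,\nu}$.

**(A2)** *Envelopes.* The rewards, the candidates and $Q^\pi$ are bounded in absolute value by $1$. The weights given to a selector take values in $[0,W]$, where $W\ge1$.

Condition A1 is the first form of VSK's gap condition, with $\tau=1/g_b$. Condition A2 replaces their fixed envelope and tail constants by one bound, which sets the unit of reward.

### 5.1 Blockwise PBV

**(A3)** *Coercivity.* There are $k\in[K]$ and $\kappa\in(0,1]$ such that $|\mathbb E[\omega h_{jk}Dh_{jk}]|\ge\kappa\|h_{jk}\|_{2,\omega\nu}^2$ for all $j\in[K]$.

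**Theorem 5.1 (Blockwise PBV oracle guarantee).** *Suppose A1–A3 hold for a Markov design. With probability at least $1-\delta$, the output of blockwise PBV satisfies*
$$
\|\widehat Q-Q^\pi\|_{2,\omega\nu}\le\|Q_k-Q^\pi\|_{2,\omega\nu}+\frac C\kappa\|\mu_k\|_{2,\omega\nu}+C\sqrt{\frac{W\log(2K/\delta)}n\Big(\frac1{\kappa^2}+\frac\tau\kappa\Big)} .
$$

For $\omega=1$, the approximation terms are those of VSK's Theorem 5.1, up to a constant. The effective sample size improves from $n/\tau$ to $n/(1+\kappa\tau)$, so dependence has no effect on the rate until $\tau$ exceeds $1/\kappa$.

For $\omega=w^\pi$, equations (1) and (2) give A3 with $\kappa=1/(2H)$. This proves the upper bound in the second row of the table.

### 5.2 Importance weighting along a trajectory

**(A4)** *Trajectory with coverage.* The data form a trajectory, and $w^\pi\le W$.

**Theorem 5.2 (Empirical adjoint inequality).** *Suppose A1 and A4 hold. Let $f,v$ be state–action functions with $f\ge0$ and $f^2\le v\le1$, and let $0<\alpha\le1/H$. For every $u>0$, with probability at least $1-e^{-u}$,*
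$$
\mathbb P_n[w^\pi(Df+\alpha v)]\ \ge\ \frac{\mathbb E_{d_0}f}{2H}+\frac\alpha4\mathbb E_dv-\frac{30Wu}n\Big(\frac1\alpha+\frac\tau H\Big).
$$

Here $\tau$ is divided by $H$. This cancels the factor $H$ incurred in passing from the Bellman quadratic form to squared error.

**Theorem 5.3 (IW-PBV on a trajectory).** *Suppose A1, A2 and A4 hold, and run (3) with weight $\widehat w$. Put $\epsilon_Q=\min_{i\in[K]}\|Q_i-Q^\pi\|_{2,d}$ and $\epsilon_w=\|\sqrt{\widehat w}-\sqrt{w^\pi}\|_{2,\nu}$. Then*
$$
\mathbb E\|\widehat Q-Q^\pi\|_{2,d}^2\le CH(\epsilon_Q^2+\epsilon_w^2)+C\,\frac{W(H^2+\tau)\log(2K)}n .
$$

The approximation terms have the same order as in Appendix C.1 of VSK, while $H^2\tau$ becomes $H^2+\tau$. The next result shows that the product does not return when the ratio is unknown.

**Theorem 5.4 (Multi-weight PBV).** *Suppose A1, A2 and A4 hold, and that $Q^\pi$ and $w^\pi$ belong to their candidate classes. Put $L=\log(5MK|\Lambda|/\delta)$ and $\sigma^2=H^2\mathbb E[(w^\pi\varepsilon^\pi)^2]$. With probability at least $1-\delta$, the output of multi-weight PBV satisfies*
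$$
\|\widehat Q-Q^\pi\|_{2,d}^2\le C\frac{W(H^2+\tau)L}n,\qquad
|\mathbb E_{d_0}\widehat Q-V^\pi|\le C\sigma\sqrt{\frac Ln}+C\frac{W(H^2+\tau)L}n .
$$

The quantity $\sigma^2\le4WH^2$ is the efficiency bound of Kallus and Uehara (2022). For comparison, under realizability and with fixed envelopes, the doubly robust bound in Appendix D of VSK has order $H\sqrt{\tau/n}+H^3\tau/n$, up to logarithms.

## 6 Lower bounds

**Theorem 6.1 (Minimax lower bounds).** *Let $\gamma\in[1/2,1)$, $\tau\ge4$, $K\ge2$, $n\ge1$, $\kappa\in(0,1/8]$ and $W\ge2$. In each case below there is a family of finite MDPs that satisfy A1 and A2. Its members share $\nu$, $d_0$, $w^\pi$ and a class of at most $K$ candidates containing $Q^\pi$. For every estimator $\widehat Q$, the stated inequality holds with probability at least $1/16$ on some member.*

*(a) The data form a trajectory, A3 holds with $\omega=1$ and $Q_k=Q^\pi$, and*
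$$\|\widehat Q-Q^\pi\|_{2,\nu}^2\ge c\min\{1,(\kappa^{-2}+\tau/\kappa)\log(K)/n\}.$$

*(b) Condition A4 holds, and*
$$\|\widehat Q-Q^\pi\|_{2,d}^2\ge c\min\{1,W(H^2+\tau)\log(K)/n\}.$$
*The same statement holds for estimators of the value, with the inequality* $|\widehat V-V^\pi|\ge c\min\{1,H\sqrt{W/n}+W\tau/n\}$.

*(c) The data follow a Markov design, $w^\pi\le W$, and*
$$\|\widehat Q-Q^\pi\|_{2,d}^2\ge c\min\{1,W(H^2+H\tau)\log(K)/n\}.$$

Parts (a) and (c) show that both halves of A4 matter. A trajectory with coercivity alone does not allow the additive rate, and neither do exact weights without a trajectory. Since the value error in Theorem 5.4 is at most $2$, part (b) also shows that its value bound is minimax optimal up to logarithms.

The first rate requires a change of selector.

**Proposition 6.2 (Unweighted PBV pays the full product).** *Let $\gamma,\tau,\kappa$ be as above, and let $n\ge2^{10}\tau$ be odd. There is a two-state trajectory problem with at most $2n$ candidates that satisfies A1–A3 with $\omega=1$ and $Q_k=Q^\pi$. On this problem, with probability at least $1/16$, unweighted PBV has error*
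$$\|\widehat Q-Q^\pi\|_{2,\nu}^2\ge c\min\{1,\tau/(\kappa^2n)\}.$$

Take $\tau=1/\kappa$ and $n\asymp\kappa^{-3}$, and let $\kappa\to0$. PBV then has constant error with constant probability. Blockwise PBV has squared error $O(\kappa\log(1/\kappa))$ on the same data.

The examples in Theorem 6.1(a) and Proposition 6.2 also satisfy the inequality in A3 for $j=0$, as VSK require.

## 7 Discussion

The effective sample size for Bellman validation depends on conditioning as well as on mixing. It is $n/(1+\kappa\tau)$ under coercivity and $n/(1+\tau/H^2)$ with occupancy weights on a trajectory.

Our optimality claims concern the validation terms only. Theorem 5.3 holds in expectation, and Theorem 5.4 assumes realizability. The unweighted examples have poor action overlap, which coercivity permits. We have not determined the minimax rate for estimating the occupancy ratio itself from a trajectory.

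## References

- Y. Duan and M. Wainwright (2022). Policy evaluation from a single path: multi-step methods, mixing and mis-specification. Preprint.
- J. Fan, B. Jiang and Q. Sun (2021). Hoeffding's inequality for general Markov chains and its applications to statistical learning. *JMLR*.
- J. Hoffmann-Jørgensen (1974). Sums of independent Banach space valued random variables. *Studia Math.*
- D. Huang and X. Li (2024). Bernstein-type inequalities for Markov chains and Markov processes: a simple and robust proof. arXiv:2408.04930.
- N. Kallus and M. Uehara (2022). Efficiently breaking the curse of horizon in off-policy evaluation with double reinforcement learning. *Oper. Res.*
- P. Liu et al. (2025). Model selection for off-policy evaluation: new algorithms and experimental protocol.
- R. Łochowski (2011). Truncated variation, upward truncated variation and downward truncated variation of Brownian motion with drift. *Stochastic Process. Appl.*
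- G. Lugosi and S. Mendelson (2020). Risk minimization by median-of-means tournaments. *J. Eur. Math. Soc.*
- Y. Ollivier (2018). Approximate temporal difference learning is a gradient descent for reversible policies. Preprint.
- C. Pearcy (1966). An elementary proof of the power inequality for the numerical radius. *Michigan Math. J.*
- Y. Peng (2026). Near-minimax-optimal rates for asynchronous TD learning with Markovian data. arXiv:2609.38880.
- M. Uehara, J. Huang and N. Jiang (2020). Minimax weight and Q-function learning for off-policy evaluation. *ICML*.
- L. van der Laan, V. Syrgkanis and N. Kallus (2026). Model selection for off-policy evaluation via Bellman tournaments. arXiv:2610.35748.
- L. Wu (2000). A deviation inequality for non-reversible Markov processes. *Ann. Inst. H. Poincaré Probab. Statist.*
- T. Xie and N. Jiang (2021). Batch value-function approximation with only realizability. *ICML*.
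- Y. Yan, G. Li, Y. Chen and J. Fan (2022). The efficacy of pessimism in asynchronous Q-learning. arXiv:2203.07368.
- I. Ziemann and S. Tu (2022). Learning with little mixing. *NeurIPS*.
- I. Ziemann, S. Tu, G. Pappas and N. Matni (2024). Sharp rates in dependent learning theory: avoiding sample size deflation for the square loss. arXiv:2402.05928.

## Appendix A. Proofs for blockwise PBV

### A.1 An excursion inequality

The following lemma plays the role that Hoffmann-Jørgensen's (1974) inequality plays for independent sums. Its proof bounds the variance of the upward truncated variation of Łochowski (2011).

**Lemma S1 (Drift forces an excursion).** *Suppose A1 holds for a Markov design. Let $Z$ be a function of a transition with $|Z|\le B$ and mean $m>0$. For $0<a<\ell m$,*
$$
\Pr\Big(\sum_{t\in I}Z_t\le a\text{ for every interval }I\subseteq[\ell]\Big)\le\frac{2a+3B\tau}{\ell m-a}.
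$$

*Proof.* Let $O[s,t]$ be the maximum of $\sum_I(\sum_{r\in I}Z_r-a)$ over families of disjoint intervals $I\subseteq[s,t]$. The empty family is allowed. Put $O=O[1,\ell]$. The event in question is $\{O=0\}$, and $\mathbb EO\ge\ell m-a$.

Two families can be concatenated, and splitting an interval in two costs $a$. Hence
$$
O[t+1,\ell]\le O-O[1,t]\le O[t+1,\ell]+a. \tag{S1}
$$
Define forward and backward increments by
$$F_t=O[1,t]-O[1,t-1],\qquad G_t=O[t,\ell]-O[t+1,\ell].$$
Both lie in $[0,B]$, because deleting an endpoint from an optimal family loses at most $B$. Each sequence sums to $O$, and (S1) reads
$$
\sum_{u>t}G_u\le\sum_{u>t}F_u\le a+\sum_{u>t}G_u. \tag{S2}
$$
The right inequality gives
$$
O^2=\sum_tF_t^2+2\sum_{t<u}F_tF_u\le(B+2a)O+2\sum_{t<u}F_tG_u .
$$

The variable $F_t$ is $\mathcal F_{t+1}$-measurable, and $G_u$ depends only on transitions from time $u$ onward. For $t<u$, the Markov property and A1 give
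$$
\operatorname{Cov}(F_t,G_u)\le(1-1/\tau)^{u-t-1}\sqrt{\mathbb EF_t^2\,\mathbb EG_u^2}\le\tfrac B2(1-1/\tau)^{u-t-1}(\mathbb EF_t+\mathbb EG_u).
$$
These covariances sum to at most $B\tau\,\mathbb EO$. By the left inequality in (S2),
$$2\sum_{t<u}\mathbb EF_t\,\mathbb EG_u\le2\sum_{t<u}\mathbb EF_t\,\mathbb EF_u\le(\mathbb EO)^2.$$
Thus $\operatorname{Var}(O)\le(2a+3B\tau)\mathbb EO$. Chebyshev's inequality completes the proof. ∎

### A.2 Proof of Theorem 5.1

Write $t_j=\|h_{jk}\|_{2,\omega\nu}$. If $\ell<3\tau$, then $n\le8J\tau$, and the claim follows from $t_j^2\le4W$. Assume from now on that $\ell\ge3\tau$. In particular, $\ell\ge n/(4J)$.

*One block.* Fix $j$, and put $h=h_{jk}$ and $Z=\omega hDh$, so that $|Z|\le8W$. Set
$$
\eta=512\big(\|\mu_k\|_{2,\omega\nu}+8\sqrt{W/\ell}\big),\qquad\kappa'=2^{-12}\kappa,\qquad v=24W\tau/\ell .
$$
Call block $r$ *good* for $j$ if
$$
\|\omega h\varepsilon_k\|_{(r)}\le\eta t_j\qquad\text{and}\qquad\|Z\|_{(r)}\ge\kappa't_j^2-v. \tag{S3}
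$$

By Cauchy–Schwarz, $\mathbb E\|\omega h\mu_k\|_{(r)}\le t_j\|\mu_k\|_{2,\omega\nu}$. The martingale differences $\omega h(\varepsilon_k-\mu_k)$ have variance at most $4Wt_j^2$. By Doob's inequality, their expected seminorm is at most $8t_j\sqrt{W/\ell}$. Markov's inequality shows that the first requirement in (S3) fails with probability at most $1/512$.

For the second, let $a=2^{-12}\ell|\mathbb EZ|$, so that $a\ge\ell\kappa't_j^2$ by A3. If $a<24W\tau$, the requirement is vacuous. Otherwise Lemma S1, applied to $Z$ or $-Z$, bounds its failure probability by $3/4095$. A block is therefore bad with probability at most $1/256$.

*Most blocks.* We use the standard product bound for expander walks. Define
$$(Tf)(x)=\mathbb E[\mathbf 1\{\text{block 1 is bad}\}f(X_{\ell+1})\mid X_1=x].$$
On $L^2(\nu)$ we have $\|T\|\le1$ and $\|T1\|\le1/16$. Splitting $f$ into its mean and its centered part gives, for $s\ge\ell$,
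$$\|TP_b^s\|\le1/16+e^{-3}\le1/8.$$
The probability that $q$ specified blocks are all bad has the form $\langle1,TP_b^{s_1}\cdots TP_b^{s_q}1\rangle_\nu$ with every $s_i\ge\ell$. It is thus at most $8^{-q}$. A majority of blocks is bad with probability at most $2^J8^{-J/2}\le\delta/K$.

*Empirical comparison.* With probability at least $1-\delta$, every $j$ has a majority of good blocks. On this event, the median score of the pair $(k,j)$ is at most
$$\eta t_j-\tfrac14(\kappa't_j^2-v)\le\eta^2/\kappa'+v/4.$$
Since $\varepsilon_j=\varepsilon_k+Dh$, the triangle inequality shows that the median score of $(j,k)$ is at least $\frac34(\kappa't_j^2-v)-\eta t_j$. The selected index $j$ therefore satisfies
$$\tfrac34\kappa't_j^2-\eta t_j\le\eta^2/\kappa'+v.$$
Hence $t_j\le2\eta/\kappa'+2\sqrt{v/\kappa'}$. Adding $\|Q_k-Q^\pi\|_{2,\omega\nu}$ proves the theorem. ∎

## Appendix B. Concentration along a trajectory

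In Appendices B and C, write $w=w^\pi$, and let $\nu_S$ be the state marginal of $\nu$. Call a state function $\phi$ *admissible* if $\phi\ge0$ and $\mathbb E_{\nu_S}\phi^2=1$. Abbreviate
$$\phi=\phi(S),\quad \phi'=\phi(S'),\quad \chi=\phi-1,\quad \chi'=\phi'-1,\quad \mathcal I=\mathbb E(\phi-\phi')^2.$$
On a trajectory, A1 gives $\mathcal I/2=\operatorname{Var}\phi-\operatorname{Cov}(\phi,\phi')\ge\operatorname{Var}(\phi)/\tau$. Since $0\le\mathbb E\phi\le1$, we have
$$
\mathbb E[\phi\phi']=1-\mathcal I/2,\qquad\mathbb E\chi^2=2(1-\mathbb E\phi)\le2\operatorname{Var}\phi\le\tau\mathcal I. \tag{S4}
$$

### B.1 A variational bound

The next lemma is a discrete analogue of a bound of Wu (2000). Fan et al. (2021) use the numerical radius for a similar purpose. Huang and Li (2024) point out that this device requires a complex Hilbert space, so we work over $\mathbb C$.

**Lemma S2 (Variational tail bound).** *On a trajectory, let $Y$ be a bounded function of a transition. Suppose $\mathbb E[\phi\phi'e^Y]\le e^\beta$ for every admissible $\phi$. Then $\Pr(\mathbb P_nY>\beta+u/n)\le e^{-u}$.*

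*Proof.* On complex $L^2(\nu_S)$, define the bounded operator $(Tg)(s)=\mathbb E[e^Yg(S')\mid S=s]$. Since
$$|\langle g,Tg\rangle|\le\mathbb E\big[|g(S)||g(S')|e^Y\big],$$
its numerical radius $r(T)=\sup_{\|g\|=1}|\langle g,Tg\rangle|$ is at most $e^\beta$. Berger's power inequality states that $r(T^n)\le r(T)^n$ for every bounded operator on a complex Hilbert space (Pearcy, 1966). By the Markov property,
$$\mathbb E\exp\Big(\sum_{t=1}^nY_t\Big)=\langle1,T^n1\rangle\le e^{n\beta}.$$
Now apply Markov's inequality. ∎

We record one consequence. Let $0\le y\le1$ and $\lambda=1/(8\tau)$. Using $e^{\lambda y}\le1+2\lambda y$, $\phi\phi'\le2+\chi^2+\chi'^2$ and (S4), we get $\mathbb E[\phi\phi'e^{\lambda y}]\le1+4\lambda\mathbb Ey$. Thus, with probability at least $1-e^{-u}$,
$$
\mathbb P_ny\le4\mathbb Ey+8\tau u/n. \tag{S5}
$$

### B.2 Proof of Theorem 5.2

Set
$$
y=w(Df+\alpha v),\quad m=\frac{\mathbb E_{d_0}f}{2H}+\frac\alpha4\mathbb E_dv,\quad\Gamma=W\Big(\frac1\alpha+\frac\tau H\Big),\quad\lambda=\frac1{30\Gamma}.
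$$
Fix an admissible $\phi$. Write $f'=(\pi f)(S')$, $v'=(\pi v)(S')$ and $a^2=\mathbb E_d[\phi^2v]$. Jensen's inequality gives $f'^2\le v'$. Applying (1) to $\phi^2v$ gives $\gamma\mathbb E[w\phi'^2v']\le a^2$.

*First moment.* Applying (1) to $\phi^2f$ gives the identity
$$
\mathbb E[\phi\phi'y]=H^{-1}\mathbb E_{d_0}[\phi^2f]+\alpha a^2+\mathbb E\big[w(\phi'-\phi)(\phi f+\gamma\phi'f'+\alpha\phi v)\big].
$$
Each of $\phi f$, $\gamma\phi'f'$ and $\alpha\phi v$ has $w$-weighted second moment at most $a^2$. The last term is therefore at least
$$-3a\sqrt{W\mathcal I}\ \ge\ -\alpha a^2/4-9W\mathcal I/\alpha.$$

*Second moment.* Since $f+\alpha v$ and $\gamma f'$ are nonnegative, $y^2\le Ww(4v+\gamma v')$. Also $\phi\phi'\le\frac32\phi^2+\frac12(\phi-\phi')^2$, and the same holds with $\phi$ and $\phi'$ exchanged. Since $\lambda W\le\alpha/30$,
$$
\lambda\mathbb E[\phi\phi'y^2]\le\lambda W\big(\tfrac{15}2a^2+\tfrac52W\mathcal I\big)\le\alpha a^2/4+W\mathcal I/\alpha .
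$$
Combining the two moments,
$$
\mathbb E[\phi\phi'(y-\lambda y^2)]\ge H^{-1}\mathbb E_{d_0}[\phi^2f]+\tfrac\alpha2\mathbb E_d[\phi^2v]-10W\mathcal I/\alpha. \tag{S6}
$$

*Removing the reweighting.* By (S4), $\mathbb E_d\chi^2\le W\tau\mathcal I$. Next apply (1) to $\chi^2$, and use $\chi^2-\chi'^2\le2\chi(\chi-\chi')$:
$$
H^{-1}\mathbb E_{d_0}\chi^2=H^{-1}\mathbb E_d\chi^2+\gamma\mathbb E[w(\chi^2-\chi'^2)]\le W\mathcal I\,(\tau/H+2\sqrt\tau).
$$
Insert $\phi^2\ge\frac12-\chi^2$ into (S6). Since $f,v\le1$, $2\sqrt\tau\le1/\alpha+\alpha\tau$ and $\alpha\le1/H$, we obtain
$$\mathbb E[\phi\phi'(y-\lambda y^2)]\ge m-11\Gamma\mathcal I.$$

Finally, $|\lambda y|\le1$, so $e^{-\lambda y}\le1-\lambda y+\lambda^2y^2$. By (S4),
$$
\mathbb E[\phi\phi'e^{-\lambda y}]\le1-\tfrac12\mathcal I-\lambda m+\tfrac{11}{30}\mathcal I\le e^{-\lambda m}.
$$
Lemma S2 with $Y=-\lambda y$ proves the theorem. ∎

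## Appendix C. Proofs for importance-weighted selection

Throughout this appendix, $\zeta:=Wu(H+\tau/H)/n$.

### C.1 Proof of Theorem 5.3

*Empirical coercivity.* Define
$$
\mathsf B(g,g_1)=\mathbb P_n[wg\,Dg_1],\qquad G(g)=\mathbb P_n[w(Dg)^2]+H^{-1}\big(\mathbb P_n[wg^2]+\|g\|_{2,d}^2\big).
$$
By (2),
$$2gDg\ge(Dg)^2+\frac{g^2}{2H}+\gamma\Big\{D(g^2)+\frac{g^2}{2H}\Big\}.$$
For fixed $g$ with $|g|\le4$, apply Theorem 5.2 with $f=v=g^2/16$ and $\alpha=1/(2H)$. With probability at least $1-e^{-u}$,
$$
E(g):=\mathsf B(g,g)+480\zeta\ \ge\ G(g)/32. \tag{S7}
$$

*Concentration event.* Let $k$ attain $\epsilon_Q$. Put $\Delta=Q_k-Q^\pi$, $z=\sqrt{\widehat w}-\sqrt w$ and
$$\rho^2=\mathbb P_n[w\Delta^2+w(D\Delta)^2+z^2].$$
By (1) and Jensen's inequality, $\mathbb E\rho^2\le5\epsilon_Q^2+\epsilon_w^2$.

Let $\theta=1/20$. For each $h=h_{jk}$ with $0\le j\le K$, require (S7) for $g=h$ and for $g=\theta h\pm\Delta$. Require also that
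$$
|\mathbb P_n[\widehat wh\varepsilon^\pi]|\le\beta\,\mathbb P_n[\widehat wh^2]+\frac{2Wu}{\beta n},\qquad\beta:=\frac\theta{64H}. \tag{S8}
$$
Given $\mathcal F_t$, the variable $\varepsilon_t^\pi$ is centered and lies in an interval of length $4$. Hoeffding's exponential supermartingale with parameter $\pm\beta/(2W)$ shows that (S8) fails with probability at most $2e^{-u}$. All the requirements thus hold with probability at least $1-5(K+1)e^{-u}$.

*Error terms.* On this event, each of the following five quantities is at most $\theta E(h)+C(\rho^2+\zeta)$ in absolute value. We use $|\widehat w-w|\le2|z|\sqrt w+z^2$, (S7) and Young's inequality.

1. $\mathbb P_n[(\widehat w-w)hDh]$, which is bounded by $4\rho\sqrt{G(h)}+8\rho^2$.
2. $\mathbb P_n[(\widehat w-w)hD\Delta]$, which is bounded by $12\rho^2$.
3. $\mathsf B(\Delta,h)$, which is bounded by $\rho\sqrt{G(h)}$.
4. $\mathsf B(h,\Delta)+\mathsf B(\Delta,h)$. Expanding $E(\theta h\pm\Delta)\ge0$ bounds it by $\theta E(h)+(\rho^2+480\zeta)/\theta$.
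5. $\mathbb P_n[\widehat wh\varepsilon^\pi]$, by (S8) and $\mathbb P_n[\widehat wh^2]\le2HG(h)+8\rho^2$.

*Empirical comparison.* Put $N=\mathbb P_n[\widehat wh\varepsilon_k]$ and $U=\mathbb P_n[\widehat whDh]$. Since $\varepsilon_k=\varepsilon^\pi+D\Delta$, items 2–5 control $N$, and item 1 controls $U$:
$$
|N|\le4\theta E(h)+C(\rho^2+\zeta),\qquad U\ge(1-\theta)E(h)-C(\rho^2+\zeta).
$$
The score of $(k,j)$ in (3) is $|N|-|U|/4\le C(\rho^2+\zeta)$. The score of $(j,k)$ is
$$|N+U|-|U|/4\ \ge\ \tfrac34|U|-|N|\ \ge\ E(h)/2-C(\rho^2+\zeta).$$
The selected candidate therefore has $E(h)\le C(\rho^2+\zeta)$. By (S7),
$$
\|\widehat Q-Q_k\|_{2,d}^2\le CH\rho^2+CW(H^2+\tau)u/n .
$$
Neither $\widehat Q$ nor $\rho$ depends on $u$. Integrating this tail bound and applying the triangle inequality proves the theorem. ∎

### C.2 Proof of Theorem 5.4

Both bounds are trivial if $n<3H$, so assume $n\ge3H$. Take $u=L$ and $Q_k=Q^\pi$.

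*Concentration event.* We require three families of inequalities.

First, in every score of candidate $k$, the variable $y$ is a martingale difference with $|y|\le1/4$. Since $e^{y-y^2}\le1+y$, the score exceeds $L/n$ with probability at most $e^{-L}$.

Second, for each $h=h_{jk}$ and each $\iota$, put $f=\iota|h|+\gamma h^2/2\le2|h|$. Theorem 5.2, applied to $f/4$ with $v=h^2/4$ and $\alpha=1/(4H)$, gives
$$
\mathbb P_n\Big[w\Big(Df+\frac{h^2}{4H}\Big)\Big]\ge\frac{\mathbb E_{d_0}f}{2H}+\frac{\|h\|_{2,d}^2}{16H}-480\zeta. \tag{S9}
$$

Third, let $\widehat s^2=\mathbb P_n[(w\varepsilon^\pi)^2]$. Its summands are at most $9W^2$, so (S5) gives
$$\widehat s^2\le4\sigma^2/H^2+72W^2\tau L/n.$$
The total failure probability is at most $(2MK|\Lambda|+2K+1)e^{-L}\le\delta$.

*Empirical comparison.* Let $h=\widehat Q-Q^\pi$. Fix $\iota$ and $\lambda$, and set
$$y_0=\lambda w\psi_\iota(h)\varepsilon^\pi,\qquad y_1=\lambda w\psi_\iota(h)Dh.$$
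All scores of $Q^\pi$ are at most $L/n$, and hence so are all scores of $\widehat Q$. Their scores against each other give
$$
\mathbb P_n[-y_0-y_0^2]\le L/n,\qquad\mathbb P_n[y_0+y_1-(y_0+y_1)^2]\le L/n .
$$
Adding these yields $\mathbb P_n[y_1-2y_1^2]\le2L/n+3\mathbb P_ny_0^2$.

Since $|\psi_\iota(h)|\le3$ and $\lambda W\le1/36$, we have $2y_1^2\le\lambda w(Dh)^2/2$. By (2) and the bound $\operatorname{sgn}(h)Dh\ge D|h|$,
$$\psi_\iota(h)Dh\ge\frac{(Dh)^2}2+\frac{h^2}{2H}+Df.$$
Combining these facts with (S9),
$$
\frac{\mathbb E_{d_0}f}{2H}+\frac{\|h\|_{2,d}^2}{16H}+\frac{\mathbb P_n[wh^2]}{4H}\le480\zeta+\frac{2L}{\lambda n}+3\lambda\,\mathbb P_n\big[(w\psi_\iota(h)\varepsilon^\pi)^2\big]. \tag{S10}
$$

*The $Q$-function bound.* Take $\iota=0$ and $\lambda\in\Lambda$ with $1/216<\lambda WH\le1/108$. Such a $\lambda$ exists because $n\ge3H$. The last term of (S10) is at most $27\lambda W\,\mathbb P_n[wh^2]$, which the left side absorbs. Thus $\|h\|_{2,d}^2\le CH\zeta$.

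*The value bound.* Take $\iota=1$ and the largest $\lambda\in\Lambda$ with $\lambda\widehat s\le\sqrt{L/n}$. Such a $\lambda$ exists because $\widehat s\le3W$, and it satisfies $1/\lambda\le36W+2\widehat s\sqrt{n/L}$. The last term of (S10) is at most $27\lambda\widehat s^2$. Hence
$$
\mathbb E_{d_0}|h|\le CH\big(\zeta+\widehat s\sqrt{L/n}\big)\le C\sigma\sqrt{L/n}+CW(H^2+\tau+H\sqrt\tau)L/n .
$$
The inequality $2H\sqrt\tau\le H^2+\tau$ completes the proof. ∎

## Appendix D. Proofs of the lower bounds

### D.1 Proof of Theorem 6.1

Let $m=\lfloor\log_2K\rfloor$. Each family is indexed by $\theta\in\{\pm1\}^m$, only its rewards depend on $\theta$, and the candidates are its true $Q$-functions $Q_\theta$. We give one family for each term of a rate. Choosing the family for the larger term proves the bound for the sum.

*Reduction to testing.* We use Assouad's argument. Let $\operatorname{Ham}$ denote Hamming distance divided by $m$. Suppose that
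$$\|Q_\theta-Q_{\theta'}\|^2\ge\Sigma\operatorname{Ham}(\theta,\theta'),$$
and that flipping one coordinate changes the data law by at most $3/4$ in total variation.

Draw $\theta$ uniformly, and let $Q_{\widehat\theta}$ be a candidate nearest to $\widehat Q$. Each coordinate of $\widehat\theta$ is wrong with probability at least $1/8$. Hence $\operatorname{Ham}(\widehat\theta,\theta)\ge1/16$ with probability at least $1/16$. On that event, the triangle inequality gives $\|\widehat Q-Q_\theta\|^2\ge\Sigma/64$.

We also use two standard facts. The KL divergence between $\pm1$ variables with means $x$ and $-x$ is at most $3x^2$ when $|x|\le1/2$. By Pinsker's inequality, a KL divergence of at most $1/2$ gives total variation at most $1/2$.

**Part (a).** Take states $c_j$ and $r_j$ for $j\in[m]$, with $\nu_S(c_j)=(1-p)/m$ and $\nu_S(r_j)=p/m$. States of mass zero are omitted. There are two actions, $\mathsf o$ and $\mathsf e$. Both have the kernel $P$ that redraws the state from $\nu_S$ with probability $1/\tau$ and otherwise keeps it, so A1 holds.

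The target always plays $\mathsf e$. The behavior policy plays $\mathsf e$ with probability $1/(8n)$, so $\mathsf e$ appears in the sample with probability at most $1/8$.

Let $v_\theta(c_j)=\eta\theta_j$ and $v_\theta(r_j)=0$. The reward at $(s,\mathsf e)$ is $(v_\theta-\gamma Pv_\theta)(s)$. The reward at $(s,\mathsf o)$ is $\pm1$ with mean $\rho_\theta(s)$. Then
$$
Q_\theta(\cdot,\mathsf e)=v_\theta,\qquad Q_\theta(\cdot,\mathsf o)=\rho_\theta+\gamma Pv_\theta .
$$
In both families below, $|v_\theta|,|\rho_\theta|\le1/2$, so A2 holds.

The functions $v_\theta$ and $\rho_\theta$ are linear in $\theta$. Thus every candidate, and every difference of candidates, has the form $h=Q_\vartheta$ with $\vartheta\in\mathbb R^m$. Write $v=v_\vartheta$ and $\rho=\rho_\vartheta$, with norms in $L^2(\nu_S)$. The operator $P$ is self-adjoint with spectrum in $[3/4,1]$. Whenever $\langle Pv,\rho\rangle\ge0$, we therefore have
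$$
\mathbb E[hDh]\ge\tfrac78\big(\|\rho\|^2+\gamma\langle Pv,\rho\rangle\big),\qquad\tfrac19\|v\|^2\le\|h\|_{2,\nu}^2\le2\|\rho\|^2+2\|v\|^2. \tag{S11}
$$
For $p\le1/32$, this allows $\Sigma=\eta^2/3$.

*Noise term.* Take $p=0$, $\rho_\theta=8\kappa v_\theta$ and $\eta^2=\frac1{400}\min\{1,m/(\kappa^2n)\}$. Then $\gamma\langle Pv,\rho\rangle\ge3\kappa\|v\|^2$, so (S11) gives A3. Conditional on $\mathsf e$ never appearing, flipping a coordinate gives KL divergence at most $3(8\kappa\eta)^2n/m\le1/2$. The total variation is at most $5/8$.

*Mixing term.* Take $\rho_\theta(c_j)=0$, $\rho_\theta(r_j)=\theta_j/2$, and
$$\eta^2=\tfrac1{64}\min\{1,\tau m/(\kappa n)\},\qquad p=16\kappa\eta^2\le1/32.$$
Then $\langle Pv,\rho\rangle=\tau^{-1}\mathbb Ev\,\mathbb E\rho\ge0$, since both means are positive multiples of $\sum_j\vartheta_j$. Also $\|\rho\|^2\ge4\kappa\|v\|^2$. By (S11),
$$\kappa\|h\|_{2,\nu}^2\le\tfrac34\|\rho\|^2\le\mathbb E[hDh],$$
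which gives A3. The data depend on $\theta_j$ only if $\mathsf e$ is played or $r_j$ is visited. This has probability at most
$$\frac18+\frac pm\Big(1+\frac n\tau\Big)\le\frac18+\frac1{32}+\frac14.$$

**Part (b).** Take states $0,\dots,m$, with $\nu_S(0)=1-p$ and $\nu_S(j)=p/m$ for $j\ge1$. The action *stay* keeps the state, and the action *reset* redraws it from $\nu_S$. The target always stays. The behavior policy stays with probability $\beta\le1-2/\tau$.

For centered $f$, the function $P_bf$ vanishes at reset. Hence $\|P_bf\|_{2,\nu}^2\le\beta\|f\|_{2,\nu}^2$, and A1 holds.

Let $d_0$ put mass $q/m$ on $(j,\text{stay})$ for each $j\ge1$, and the remaining mass on $(0,\text{stay})$. Then $d=d_0$. Rewards are zero except at $(j,\text{stay})$ for $j\ge1$, where their mean is $\eta\theta_j/H$. Thus $Q_\theta(j,\text{stay})=\eta\theta_j$, and we may take $\Sigma=4q\eta^2$.

*Noise term.* Take $p=q=1$, $\beta=1/W$, rewards $\pm1$ at stay, and $\eta^2=\frac16\min\{1,WH^2m/n\}$. Then $w^\pi\le W$. Flipping a coordinate gives KL divergence at most $3\eta^2n/(H^2mW)\le1/2$.

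*Mixing term.* Take deterministic rewards, and
$$\eta=1,\qquad \beta=1-2/\tau\ge1/2,\qquad p=\min\{1/W,\tau m/(8n)\},\qquad q=Wp/2.$$
Since $p\le q\le1/2$, we have $w^\pi\le\max\{W,2\}=W$. The data depend on $\theta_j$ only if state $j$ is visited. This has probability at most $\frac pm(1+2n/\tau)\le3/4$.

For the value bound, take $m=1$ in these two families. Then $V^\pi=q\eta\theta_1$, and the same reduction applies with $|\cdot|$ as the norm and $\Sigma=4q^2\eta^2$.

**Part (c).** The noise term follows from part (b). For the other term, take one action and states $0$, $u_j$ and $v_j$ for $j\in[m]$.

- State $0$ is absorbing, with reward zero.
- State $u_j$ has reward zero. It moves to $v_j$ with probability $1-\gamma$ and otherwise stays.
- State $v_j$ has reward $\theta_j$ and moves to $0$.

Let $q=\min\{1,WH\tau m/n\}$. Let $d_0$ put mass $q/m$ on each $u_j$ and the remaining mass on $0$. Then
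$$
Q_\theta(u_j)=\frac{\gamma\theta_j}{1+\gamma},\qquad d(u_j)=\frac q{m(1+\gamma)},\qquad d(v_j)=\frac\gamma Hd(u_j)\le\frac q{2mH}.
$$
We may therefore take $\Sigma=2q/9$.

Put $\nu=d/W+(1-1/W)\delta_0$, so that $w^\pi\le W$. Let $X_{t+1}$ be a fresh draw from $\nu$ with probability $1/\tau$, and equal to $X_t$ otherwise, independently of $(R_t,S_t')$ given $X_t$. Condition A1 holds. The data depend on $\theta_j$ only if some $X_t$ equals $v_j$. This has probability at most
$$\frac q{2mHW}\Big(1+\frac n\tau\Big)\le\frac58.\qquad∎$$

### D.2 Proof of Proposition 6.2

*Construction.* Take states $\pm1$ with $\nu_S$ uniform. Use the actions, kernel and target policy of part (a) above. The behavior policy plays $\mathsf e$ with probability $\epsilon>0$. Rewards are independent uniform signs, so $Q^\pi=0$.

Put $\eta=\frac1{64}\min\{1,\kappa^{-1}\sqrt{\tau/n}\}$. Choose a $1/(5n)$-net $\mathcal N$ of the set $\{x:2\kappa\eta\le|x|\le1/4\}$, contained in that set, with fewer than $2n$ points. The candidates are $0$ and the functions
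$$
Q^x(s,\mathsf o)=\eta,\qquad Q^x(s,\mathsf e)=(\eta-x+s/8)/\gamma,\qquad x\in\mathcal N .
$$
They are bounded by $1$, and $DQ^x=x-S'/8$ under action $\mathsf o$.

As $\epsilon\to0$, we have $\mathbb E[Q^xDQ^x]\to\eta x$ and $\|Q^x\|_{2,\nu}^2\to\eta^2$. Since $\mathcal N$ is finite, we can fix $\epsilon\le1/(64n)$ so that A3 holds and $\|Q^x\|_{2,\nu}^2\ge\eta^2/2$ for every $x\in\mathcal N$.

*Failure event.* Write $\bar R=\mathbb P_nR$ and $Y=\mathbb P_n[R+S'/8]$. Suppose that $\mathsf e$ is never played and that $2\kappa\eta\le|Y|\le1/4$. Since $n$ is odd, $|\bar R|\ge1/n$. Hence some $x\in\mathcal N$ satisfies $|x-Y|\le|\bar R|/5$.

The nonzero candidates agree at every $X_t$, so their scores against each other vanish. The score of $Q^x$ against $0$, and that of $0$ against $Q^x$, are respectively
$$
\eta\big(|x-Y|-\tfrac14|x-Y+\bar R|\big)\le0,\qquad\eta\big(|\bar R|-\tfrac14|x-Y+\bar R|\big)>0 .
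$$
PBV therefore does not select $Q^\pi$, and its squared error is at least $\eta^2/2$.

*Probability.* The redraw times divide $S_1',\dots,S_n'$ into $N$ runs, with $\mathbb EN\le2n/\tau$. Thus $N\le4n/\tau$ with probability at least $1/2$.

Given these times, $Y$ is a linear combination of independent uniform signs. Its second moment is at least $1/(64N)$, by Cauchy–Schwarz applied to the run lengths. Its fourth moment is at most three times its squared second moment. The Paley–Zygmund inequality gives
$$
\Pr\Big(|Y|\ge\tfrac1{32}\sqrt{\tau/n}\Big)\ge\tfrac12\cdot\tfrac3{16}=\tfrac3{32},
$$
and $\frac1{32}\sqrt{\tau/n}\ge2\kappa\eta$.

Unconditionally, $\mathbb EY^2\le1/n+\tau/(32n)\le\tau/n$. Hence $\Pr(|Y|>1/4)\le16\tau/n\le1/64$. Action $\mathsf e$ appears with probability at most $1/64$. The failure event thus has probability at least $3/32-1/32=1/16$. ∎
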